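\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Wt}{\mathbb{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Spanning lists of way-points in quantum control:\\ optimal size and locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control of an $N$-level quantum system is non-singular when the conjugates of the dipole by the propagator span the traceless Hermitian matrices. Ho, Rabitz and Turinici proved that a finite list of propagators (``way-points'') can have this spanning property for all nonzero dipoles at once, and left its size open. For real symmetric traceless dipoles we show that the least size is $(3N^2+N)/2-3$ for infinitely many $N$, and is within $O(\log N)$ of this value for all $N$. If each way-point acts on at most $r$ levels, no spanning list exists for $r\le 3<N$. For $4\le r\le N$ the least size is $(1+o(1))\max\{3N^2/2,\ N^4/(r(r-1))\}$ as $N\to\infty$, uniformly in $r$. For dipoles with a connected coupling graph the threshold is $r=3$ and the size has order $N^3/r$. These lower bounds concern spanning at the way-points themselves. By also using that the drift is time-independent, we give $2N^2-2$ explicit two-level way-points that ensure non-singularity for every controllable system. This removes a hypothesis on the dipole that those authors expected could be weakened.

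\medskip\noindent\textbf{Keywords:} quantum control, singular control, way-points, nonsingular bilinear maps, covering designs
\end{abstract}

\section{Introduction}

The search for laser fields that steer a quantum system is usually explained through the control landscape, that is, the objective viewed as a function of the field~\cite{RHR}. The explanation requires that small changes of the field move the propagator in every direction. This can fail~\cite{Wu,dFS}, so it is useful to have conditions that guarantee it.

We consider $N\ge2$ levels and an integrable field $\e(t)\in\RR$. The propagator solves
\begin{equation}\label{eq:U}
i\,\dot U(t)=\big(H_0-\e(t)\mu\big)U(t),\qquad U(0)=I.
\end{equation}
As in~\cite{HRT}, the drift $H_0$ and the dipole $\mu$ are real symmetric and $\Tr\mu=0$. The system is \emph{controllable} if the Lie algebra generated by $iH_0$ and $i\mu$ contains $su(N)$. Let $\HH$ be the space of traceless Hermitian matrices and $\DD$ the subspace of real ones. We put
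\[
d=\dim\HH=N^2-1,\qquad p=\dim\DD=\frac{N(N+1)}2-1,\qquad g_N=p+d-1=\frac{3N^2+N}2-3 .
\]
A control on $[0,T]$ is \emph{non-singular} if the matrices $U(t)^*\mu U(t)$, $0\le t\le T$, span $\HH$.

Ho, Rabitz and Turinici~\cite{HRT} proposed to guarantee this by making $U(t)$ visit prescribed way-points, and gave three lists. The first depends on $\mu$ and has $2N^2-2N$ elements. The second serves for all dipoles, but it comes from a compactness argument that gives no bound on its size. The third is explicit and each of its elements acts on two levels, but it requires $\mu_{ab}\ne0$ for all $a\ne b$. Their Remarks 2 and 3 raise the size of the second list and the need for this hypothesis. We address both points, and find the asymptotic trade-off between the length of a list and the number of levels on which its elements act.

\section{Motivation: what a list of way-points certifies}

We say that $\Wt\subset U(N)$ \emph{spans for $\mu$} if $\{U^*\mu U: U\in\Wt\}$ spans $\HH$. Equivalently, for no $Z\in\HH\setminus\{0\}$ does the function
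\[
f(U)=\Tr(ZU^*\mu U)
\]
vanish on all of $\Wt$. Global phases do not affect $f$, so way-points need only be visited up to a phase. A \emph{spanning list} is a finite set that spans for every $\mu\in\DD\setminus\{0\}$. All three proofs in~\cite{HRT} proceed by showing that a list spans. Spanning also means that measuring the one observable $\mu$ after each way-point determines the initial state, cf.~\cite{AR}.

Controllability places no further restriction on $\mu$. Call $\mu$ \emph{connected} if the graph of its nonzero off-diagonal entries is connected. A connected dipole is controllable with any diagonal drift whose gaps are nonzero and distinct~\cite{Alt}. Every nonzero $\mu\in\DD$ is connected in some real orthonormal basis: start with a vector $v$ that is not an eigenvector, and complete it with vectors not orthogonal to $\mu v$.

\begin{rem}\label{rem:paths}
Spanning is necessary if nothing is assumed about the motion between way-points. The function $f$ factors, with connected fibres, through the conjugacy class of $Z$. There it is a Morse--Bott function with even indices and coindices, so its level sets are connected~\cite{At}. Suppose that $\Wt$ is finite and $\Wt\cup\{I\}$ does not span for $\mu$. Then an absolutely continuous path starts at $I$, visits $\Wt$, and stays in a connected algebraic set $\{f=0\}$. This path is a singular trajectory for a suitable time-dependent Hermitian drift.
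\end{rem}

For $S\subset\{1,\dots,N\}$, let $U(S)$ be the group of unitaries that fix each basis vector $e_a$ with $a\notin S$. Its elements are called \emph{$r$-level} if $|S|\le r$. We write $m_r(N)$ for the least size of a spanning list of $r$-level unitaries, with $m_r(N)=\infty$ if there is none.

For one known dipole, $N^2-1$ random way-points suffice~\cite{AR}, and fewer cannot span. We know of no earlier result on $m_r(N)$ beyond this lower bound and the finiteness of $m_N(N)$ proved in~\cite{HRT}. Section~\ref{sec:full} follows a pattern from phase retrieval and tomography, in which a dimension count is matched by a topological obstruction~\cite{BCE,HMW,WX}. The obstructions are due to Hopf and Stiefel~\cite{Hopf} and to Astey and Davis~\cite{As,Da}. Sections~\ref{sec:few} and~\ref{sec:relax} need further arguments, because a way-point that acts on few levels carries no information about many pairs $(\mu,Z)$.

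\section{Way-points acting on all levels}\label{sec:full}

\begin{thm}\label{thm:full}
Almost every list of $g_N$ unitaries is a spanning list, and
\[
g_N-4-12\log_2N\ \le\ m_N(N)\ \le\ g_N .
\]
If $N=2^k+2$ with $k\ge4$, then $m_N(N)=g_N$.
\end{thm}

\begin{rem}
For complex Hermitian dipoles the same proof, with $p$ replaced by $d$, places the least size between $2N^2-7-12\log_2N$ and $2N^2-3$.
\end{rem}

\begin{proof}
We start with two lemmas that will be used throughout.

\begin{lem}\label{lem:count}
Let $\Sigma$ be a semialgebraic set, $\Phi(\sigma,U)$ a real polynomial, and $S_1,\dots,S_m$ sets of levels. Suppose that for each $\sigma\in\Sigma$ there are more than $\dim\Sigma$ indices $k$ for which $\Phi(\sigma,\cdot)$ is not identically zero on $U(S_k)$. Then for almost all $(U_1,\dots,U_m)\in\prod_kU(S_k)$, no $\sigma\in\Sigma$ satisfies $\Phi(\sigma,U_k)=0$ for all $k$.
\end{lem}

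Indeed, each $U(S_k)$ is a connected analytic manifold. For fixed $\sigma$ the solutions $(U_k)$ therefore have codimension greater than $\dim\Sigma$. The semialgebraic set of all solutions $(\sigma,(U_k))$ then has smaller dimension than $\prod_kU(S_k)$, and so has its projection. Note that the lemma can be applied to finitely many sets $\Sigma$ at once.

We write $M_S$ for the principal submatrix of $M$ on $S$, and $S'$ for the complement of $S$. Block multiplication gives, for $V\oplus I\in U(S)$,
\begin{equation}\label{eq:block}
f(V\oplus I)=\Tr(Z_SV^*\mu_SV)+2\operatorname{Re}\Tr(V^*\mu_{SS'}Z_{S'S})+\Tr(Z_{S'}\mu_{S'}).
\end{equation}

\begin{lem}\label{lem:active}
The first term of~\eqref{eq:block} is constant in $V$ if and only if $\mu_S$ or $Z_S$ is scalar. If neither is scalar, $f$ is not identically zero on $U(S)$.
\end{lem}

To see this, pair the eigenvalues of $Z_S$ and $\mu_S$ in the same order and then in opposite orders, as in~\cite{HRT}. The two resulting values of the first term differ unless one matrix is scalar. The middle term is odd in $V$ and the others are even, which gives the second claim.

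\medskip\noindent\emph{Upper bound.} The pairs $(\mu,Z)\in\DD\times\HH$ of unit matrices form a set of dimension $g_N-1$. Apply both lemmas with $\Phi=f$ and every $S_k=\{1,\dots,N\}$.

\medskip\noindent\emph{Exact value.} A spanning list of size $m$ gives a bilinear map
\[
\DD\times\HH\to\RR^m,\qquad(\mu,Z)\mapsto\big(f(U_1),\dots,f(U_m)\big),
\]
which is \emph{nonsingular}: it vanishes only if $\mu=0$ or $Z=0$. By the Hopf--Stiefel theorem~\cite{Hopf}, $(x+y)^m=0$ in $\mathbb F_2[x,y]/(x^p,y^d)$. If $m<g_N$, it follows that $\binom{p+d-2}{p-1}$ is even. For $N=2^k+2$ we have
\[
d-1=2^{2k}+2^{k+2}+2,\qquad p-1=2^{2k-1}+2^{k+1}+2^{k-1}+1 .
\]
When $k\ge4$ these numbers have no binary digit $1$ in common, so the binomial coefficient is odd. Hence $m\ge g_N$.

\medskip\noindent\emph{General lower bound.} We use the following form of the obstruction of Astey and Davis; see also~\cite[Section 2]{DI}. A proof is included to fix the constants. The curve in it is familiar from work on power operations~\cite{Rezk}.

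\begin{lem}\label{lem:MU}
Let $1\le\alpha\le\beta$ and $j=\lfloor\log_2(\alpha+\beta)\rfloor\le\alpha$. If there is a nonsingular bilinear map $\RR^{2\alpha+2}\times\RR^{2\beta+2}\to\RR^{2n}$, then $n>\alpha+\beta-3j$.
\end{lem}

Suppose not. After adding zero components we may assume $n=\alpha+\beta-3j$. Let $L,L'$ be the complexified tautological bundles on $X=\RR P^{2\alpha+1}\times\RR P^{2\beta+1}$, and let $x,y$ be their Euler classes in complex cobordism. The map is a nowhere vanishing section of $n$ copies of $L\otimes\overline{L'}$. The Euler class of this line bundle is $x-y$ times a unit, so $(x-y)^n=0$ in $MU^*(X)$.

The circle bundle $\RR P^{2\beta+1}\to\mathbb CP^\beta$ has Euler class $[2](y)$, where $[2]$ is doubling in the formal group law. Its Gysin sequence gives $MU^{\rm even}(\RR P^{2\beta+1})=MU^*[y]/(y^{\beta+1},[2](y))$. The Gysin sequence of $X\to\mathbb CP^\alpha\times\RR P^{2\beta+1}$ then shows that
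\begin{equation}\label{eq:MU}
MU^*[x,y]\big/\big(x^{\alpha+1},y^{\beta+1},[2](x),[2](y)\big)
\end{equation}
injects into $MU^*(X)$. Thus $(x-y)^n=0$ in the ring~\eqref{eq:MU}.

Now put
\[
\Lambda=\mathbb Z[x,y]/(x^{\alpha+1},y^{\beta+1}),\quad q=xy(x+y),\quad R=\Lambda/(2-q),\quad\kappa=x^2+xy+y^2 .
\]
Consider the formal group law over $R$ of the Weierstrass curve with $a_1=\kappa$, $a_3=1$ and all other coefficients zero. For nilpotent $z$, the formal inverse of $z$ is $z/(\kappa z+w-1)$, where $w$ is the unique nilpotent solution of $w=z^3+\kappa zw+w^2$~\cite[Chapter IV]{Sil}. For $z=x$ and $z=y$ we have $\kappa z-z^3=q=2$. Hence $w=-z^3$, and $z$ is its own inverse. So $[2](x)=[2](y)=0$ in $R$. By Quillen's theorem~\cite{Qu}, every formal group law is induced from that of $MU^*$. The ring~\eqref{eq:MU} therefore maps to $R$, and $(x-y)^n=0$ in $R$.

In $R$ we have $x-y=(x+y)(1-xy^2)$, and the last factor is a unit. Therefore $(x+y)^n=(2-q)h$ for some $h\in\Lambda$. Solving in $\Lambda\otimes\mathbb Q$ gives
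\[
h=\sum_{l\ge0}2^{-l-1}(xy)^l(x+y)^{n+l}.
\]
Only the term $l=j$ has degree $\alpha+\beta$. The coefficient of $x^\alpha y^\beta$ in $h$ is an integer, so $2^{j+1}$ divides $\binom{\alpha+\beta-2j}{\alpha-j}$. By Kummer's theorem, a power of $2$ dividing a nonzero $\binom Ml$, $M\ge1$, is at most $M$. Since $2^{j+1}>\alpha+\beta$, this contradiction proves Lemma~\ref{lem:MU}.

The lower bound in the theorem is empty for $N=2$. For $N\ge3$, restrict our bilinear map to subspaces, taking $\alpha=\lfloor p/2\rfloor-1$, $\beta=\lfloor d/2\rfloor-1$ and $n=\lceil m/2\rceil$. If $j\le\alpha$, the lemma gives
\[
m\ge2(\alpha+\beta-3j)+1\ge g_N-4-6j .
\]
If $j>\alpha$, the same bound follows from $m\ge d$ and $p\le2\alpha+3$. Finally $\alpha+\beta<N^2$, so $j\le2\log_2N$.
\end{proof}

\begin{rem}
A spanning list of size $g_N$ can be written in closed form. Take $U_k=(I-iA_k)(I+iA_k)^{-1}$ with $A_k$ Hermitian. The bad values of the $g_NN^2$ real coordinates of the $A_k$ form a null semialgebraic set defined over $\mathbb Q$, so they satisfy a nonzero rational polynomial equation. By the Lindemann--Weierstrass theorem, the coordinates $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, one for each prime, are not bad. We make no claim about numerical conditioning.
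\end{rem}

\section{Way-points acting on few levels}\label{sec:few}

The explicit way-points of~\cite{HRT} are attractive because each involves only two levels. We now determine what such a restriction costs.

\begin{thm}\label{thm:few}
Let $N\ge4$.
\begin{enumerate}
\item[(a)] If $r\le3$, then $m_r(N)=\infty$.
\item[(b)] As $N\to\infty$, uniformly in $4\le r\le N$,
\[
m_r(N)=(1+o(1))\max\Big\{\frac32N^2,\ \frac{N^4}{r(r-1)}\Big\}.
\]
\item[(c)] Fix $\theta>\sqrt{2/3}$. If $N$ is large and $\theta N\le r\le N$, then $m_r(N)\le g_N$. Equality holds if in addition $N=2^k+2$.
\end{enumerate}
\end{thm}

\begin{rem}
To leading order, each way-point may thus leave about $18\%$ of the levels untouched at no cost, and no larger fraction is possible. At the other extreme, $m_4(N)\sim N^4/12$.
\end{rem}

\begin{proof}
\emph{Step 1: lower bounds.} Let $E_{ab}$ denote the matrix units and take $\mu=E_{ab}+E_{ba}$ with $a\ne b$. For $c,c'\notin\{a,b\}$,
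\[
(U^*\mu U)_{cc'}=\overline{U_{ac}}\,U_{bc'}+\overline{U_{bc}}\,U_{ac'} .
\]
For $U\in U(S)$ this vanishes unless $a,b,c,c'$ all belong to $S$. Taking $c\ne c'$ proves (a).

Deleting the rows and columns $a,b$ maps $\HH$ onto the Hermitian matrices of size $N-2$. Hence every pair $\{a,b\}$ lies in the set $S$ of at least $(N-2)^2$ way-points. Counting pairs gives
\[
m_r(N)\ge\frac{N(N-1)(N-2)^2}{r(r-1)} .
\]
Together with $m_r(N)\ge m_N(N)$ and Theorem~\ref{thm:full}, this is the lower bound in (b).

For the upper bound we may pass to subsequences, so it suffices to treat $r/N\to0$ and $r/N\to\theta>0$. Call a pair $\{a,b\}$ an \emph{edge} of a Hermitian matrix $M$ if $M_{\{a,b\}}$ is not scalar. A nonzero traceless matrix has an edge. If the diagonal of $M$ is not constant, every level lies on an edge.

\medskip\noindent\emph{Step 2: coverings.} Let $C(N,r,t)$ be the least number of $r$-element sets of levels, called blocks, such that every $t$-element set lies in a block. Split the levels into groups of size at most $\lfloor r/3\rfloor\ge r/5$. At most $6N/r$ groups are needed, and the unions of three groups show that
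\begin{equation}\label{eq:C3}
C(N,r,3)\le36(N/r)^3\qquad(3\le r\le N).
\end{equation}
For fixed $t$, $r\ge t$ and $N/r\to\infty$, we also have
\begin{equation}\label{eq:Rodl}
C(N,r,t)\le(1+o(1))\frac{N^t}{r(r-1)\cdots(r-t+1)} .
\end{equation}
For fixed $r$ this is R\"odl's theorem~\cite{Ro}. For $r\to\infty$ we use the standard blow-up. Fix $\ell\ge t$ and split the levels into $n\sim\ell N/r$ groups of size at most $\lfloor r/\ell\rfloor$. Then $C(N,r,t)\le C(n,\ell,t)$. Apply R\"odl's theorem to the right side, and then let $\ell$ grow.

\medskip\noindent\emph{Step 3: the case $r/N\to0$.} The list has two parts. The first forces $\mu$ and $Z$ onto disjoint sets of levels, and the second treats such pairs block by block.

Apply Lemma~\ref{lem:count} in dimension $r$ to $\Tr(BV^*AV)-\Tr(BA)$, where $A,B$ are traceless Hermitian unit matrices and $A$ is real. We obtain $g_r$ unitaries $V_k$ such that $\Tr(BV^*AV)$ is never constant on $\{I,V_1,\dots,V_{g_r}\}$. On each block $S$ of a covering of the triples, use the way-points given by $\pm I$ and $\pm V_k$. There are at most $4r^2$ per block, hence at most $144N^3/r$ in total.

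Suppose that $\mu,Z\ne0$ and that $f$ vanishes on these way-points. Adding the values of~\eqref{eq:block} at $V$ and $-V$ shows that its first term is constant on $\{I,V_1,\dots,V_{g_r}\}$. Removing the scalar parts of $\mu_S$ and $Z_S$ changes that term by a constant. So on each block, $\mu_S$ or $Z_S$ is scalar. Every triple lies in a block, so no edge of $\mu$ meets an edge of $Z$. Both matrices have edges, so both diagonals are constant and hence zero. Thus $\mu$ and $Z$ are supported on disjoint sets of levels.

For such a pair the last two terms of~\eqref{eq:block} vanish, for every $S$. Take a covering of the four-element sets. Some block $S$ contains an edge of $\mu$ and an edge of $Z$. Then $\mu_S$ and $Z_S$ are nonzero, have zero diagonal, and are supported on complementary subsets of $S$ of sizes $s$ and $r-s$, with $2\le s\le r-2$. After normalization, such pairs form a set of dimension at most
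\[
\max_{2\le s\le r-2}\Big[\binom s2+(r-s)(r-s-1)-2\Big]=(r-2)(r-3)-1 .
\]
Here we used convexity in $s$ and compared the two endpoints. By Lemmas~\ref{lem:count} and~\ref{lem:active}, a suitable choice of $(r-2)(r-3)$ elements of $U(S)$ excludes all these pairs. We have proved that
\[
m_r(N)\le(r-2)(r-3)\,C(N,r,4)+144N^3/r\qquad(4\le r\le N).
\]
By~\eqref{eq:Rodl}, the right side is at most $(1+o(1))N^4/(r(r-1))$ when $r/N\to0$.

\medskip\noindent\emph{Step 4: $r$ proportional to $N$.} Fix $0<\theta<1$ and $\delta>0$. We show that, for $N$ large and $r\ge\theta N$,
\begin{equation}\label{eq:claim}
m_r(N)\le m:=\max\big\{g_N,\ \lceil(1+\delta)N^2/\theta^2\rceil\big\}.
\end{equation}
Letting $\theta$ approach $\lim r/N$ from below and $\delta\to0$ then completes (b). Part (c) follows by choosing $\delta$ with $(1+\delta)/\theta^2<3/2$ and using Theorem~\ref{thm:full}.

Choose $\eta>0$ so small that
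\[
4\eta<\theta^2/10,\qquad3\eta<\theta^4/2,\qquad(1-2\eta/\theta^2)(1+\delta)>1+2\eta .
\]
Let $n$ be a large integer that does not depend on $N$, and let $\ell=\lfloor\theta n\rfloor-1$. Split the levels into $n$ groups whose sizes differ by at most one. The blocks are now the $K=\binom n\ell$ unions of $\ell$ groups. For large $N$ their sizes lie between $\theta N/2$ and $\theta N$. Call a graph on the levels \emph{dense} if it has at least $\eta N^2$ edges. For $n$ large enough, a uniformly random block
\begin{itemize}
\item contains a given pair with probability at least $\theta^2-\eta$;
\item contains two given pairs with probability at least $\theta^4/2$;
\item contains an edge of a given dense graph with probability at least $1-\eta$.
\end{itemize}

Let $\pi_t$ be the probability that $t$ given groups are all chosen. It tends to $\theta^t$ as $n\to\infty$, which proves the first two statements. For the third, at most $N^2/n\le\eta N^2/2$ edges lie inside groups, and at most $2N^2/n^2$ join any two given groups. So at least $\eta n^2/4$ pairs of groups are joined by an edge. A maximal family of disjoint such pairs has size $\nu\ge\eta n/8$. The number of its members contained in the block has mean $\nu\pi_2$. Its variance is at most its mean, because $\pi_4\le\pi_2^2$. By Chebyshev's inequality this number is zero with probability at most $1/(\nu\pi_2)$, which is below $\eta$ for large $n$.

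Let $S_1,\dots,S_m$ run through the blocks as evenly as possible. For nonempty graphs $\Gamma_1,\Gamma_2$, let $\Sigma$ be the set of unit pairs $(\mu,Z)$ whose edge sets are exactly $\Gamma_1,\Gamma_2$. Let $J$ be the number of indices $k$ for which $S_k$ contains an edge of each graph. If a random block does so with probability $P$, then $J\ge Pm-K$. By Lemmas~\ref{lem:count} and~\ref{lem:active} it suffices to check that $J>\dim\Sigma$. There are four cases.
\begin{enumerate}
\item Every block contains an edge of each graph. Then $J=m\ge g_N>\dim\Sigma$.
\item Both graphs are dense, and some block $S$ contains no edge of one of them. The off-diagonal entries of that matrix vanish on $S$, so $\dim\Sigma\le g_N-\theta^2N^2/10$. On the other hand, $J\ge(1-2\eta)g_N-K\ge g_N-4\eta N^2-K$.
\item Exactly one graph is dense. Then $\dim\Sigma\le(1+2\eta)N^2+N$, while
\[
J\ge(\theta^2-2\eta)m-K\ge(1-2\eta/\theta^2)(1+\delta)N^2-K .
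\]
\item Neither graph is dense. Then $\dim\Sigma\le3\eta N^2+2N$, while $J\ge\theta^4N^2/2-K$.
\end{enumerate}
Since $K$ does not depend on $N$, the choice of $\eta$ gives $J>\dim\Sigma$ in all cases for large $N$. This proves~\eqref{eq:claim}.
\end{proof}

\section{Relaxing the hypothesis on the dipole}\label{sec:relax}

When $H_0$ is diagonal, controllability forces $\mu$ to be connected. Connectedness is therefore the natural candidate to replace the hypothesis $\mu_{ab}\ne0$ of~\cite{HRT}. Let $\mu^\circ$ be the off-diagonal part of $\mu$. Let $m_r^{c}(N)$ be the least size of a list of $r$-level unitaries that spans for every connected $\mu\in\DD$.

\begin{thm}\label{thm:conn}
\begin{enumerate}
\item[(a)] Let $\mu\in\DD$ be connected. The set of all two-level unitaries spans for $\mu$ if and only if $Z=0$ is the only Hermitian matrix with zero diagonal such that
\begin{equation}\label{eq:SAP}
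\mu^\circ Z=0,\qquad Z_{ab}=0\ \text{ whenever }\ \mu_{ab}\ne0\ \text{ or }\ \mu_{aa}\ne\mu_{bb}.
\end{equation}
One list of at most $9N(N-1)$ two-level unitaries spans for all such $\mu$.
\item[(b)] We have $m_2^c(N)=\infty$ for $N\ge4$, and
\[
\frac{N(N-1)^2}r\le m_r^c(N)\le\frac{45N^3}r\qquad(3\le r\le N).
\]
If $r\to\infty$ and $r/N\to0$, then $m_r^c(N)\sim N^3/r$.
\end{enumerate}
\end{thm}

\begin{rem}
For dipoles with zero diagonal, the criterion in (a) is the Hermitian version of the strong Arnold property from spectral graph theory~\cite{CdV}. The criterion holds under the hypothesis of~\cite{HRT}. It also holds when $\mu^\circ$ is invertible, or when the diagonal entries of $\mu$ are distinct.
\end{rem}

\begin{proof}
(a) Separate the even and odd parts of~\eqref{eq:block} and use Lemma~\ref{lem:active}. We find that $f$ vanishes on all two-level unitaries if and only if $\Tr(Z\mu)=0$ and, for every pair $S$,
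\[
\mu_S\text{ or }Z_S\text{ is scalar},\qquad\mu_{SS'}Z_{S'S}=0 .
\]
Since $\mu$ is connected and $\Tr Z=0$, the first condition says exactly that $Z$ has zero diagonal and has the zeros listed in~\eqref{eq:SAP}. In that case $\Tr(Z\mu)=0$ and $\mu_S^\circ Z_S=0$, so $\mu_{SS'}Z_{S'S}=(\mu^\circ Z)_S$. The second condition, for all $S$, becomes $\mu^\circ Z=0$.

For a pair $S$, the functions~\eqref{eq:block} lie in a fixed real space of dimension at most $18$. It is spanned by the constants, the nine entries of the rotation induced by $V$, and the eight real coordinates of $V$. So there are $18$ points of $U(S)$ at which vanishing implies vanishing on all of $U(S)$. These give the required list.

(b) Consider the star dipole $\mu=e_au^T+ue_a^T$ with $u=\sum_{b\ne a}e_b$. For $a=1$ and $N\ge4$, the matrix
\[
Z=i(E_{23}+E_{34}+E_{42})-i(E_{32}+E_{43}+E_{24})
\]
satisfies~\eqref{eq:SAP}, so $m_2^c(N)=\infty$. For any $a$, if $U\in U(S)$ and $a\notin S$, then $U^*\mu U$ vanishes outside row and column $a$. As in Step 1 above, each level must lie in the set $S$ of at least $(N-1)^2$ way-points. This gives the lower bound.

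For the upper bound, start with the list from (a). If $f$ vanishes on it, then $Z$ has zero diagonal and satisfies~\eqref{eq:SAP}. For any $S$, formula~\eqref{eq:block} then reduces to
\[
f(V\oplus I)=\Tr(Z_SV^*\mu_SV)-2\operatorname{Re}\Tr(V^*\mu_S^\circ Z_S),
\]
which depends only on $(\mu_S,Z_S)$. If $Z_{ab}\ne0$, choose $c\ne a$ with $\mu_{ac}\ne0$. In a covering of the triples, take a block $S$ containing $a,b,c$. Neither $\mu_S$ nor $Z_S$ is scalar, so the function above is not identically zero.

The off-diagonal supports of $\mu_S$ and $Z_S$ are disjoint. These pairs therefore lie in finitely many linear spaces of dimension at most $r+2\binom r2=r^2$. After normalization, Lemma~\ref{lem:count} shows that $r^2$ way-points per block exclude them. Thus
\[
m_r^c(N)\le r^2C(N,r,3)+9N^2,
\]
and we conclude by~\eqref{eq:C3} and~\eqref{eq:Rodl}.
\end{proof}

So the hypothesis of~\cite{HRT} cannot be dropped from any proof that shows a two-level list to span. It can nevertheless be dropped from their theorem, because a singular trajectory of~\eqref{eq:U} also has a conserved energy. This conservation law is classical~\cite{BC}. We combine it with a list designed to detect commutators.

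\begin{thm}\label{thm:dyn}
Let $\mathbb T$ consist of the $2N^2-2$ two-level unitaries $I+(\pm i-1)vv^*$, where $v$ is one of the vectors
\[
e_a\ \ (a<N),\qquad\frac{e_a+e_b}{\sqrt2},\qquad\frac{e_a+ie_b}{\sqrt2}\ \ (a<b).
\]
For every controllable system~\eqref{eq:U} with time-independent $H_0$, every integrable control whose propagator visits all elements of $\mathbb T$, up to phases, is non-singular. This also holds for complex Hermitian $H_0$ and $\mu$.
\end{thm}

\begin{proof}
Suppose that $Z\in\HH$ and $\varphi(t)=\Tr(ZU(t)^*\mu U(t))$ vanishes identically. Put $h(t)=\Tr(ZU(t)^*H_0U(t))$. By~\eqref{eq:U}, almost everywhere,
\[
\dot\varphi=\Tr\big(ZU^*\,i[H_0,\mu]\,U\big),\qquad\dot h=\e\,\dot\varphi=0 .
\]
Hence, for both $M=\mu$ and $M=H_0$, the function $\Tr(ZU^*MU)$ is constant on $\mathbb T$.

Let $P=vv^*$ and $U_\pm=I-P\pm iP$. Expanding gives $U_+^*MU_+-U_-^*MU_-=2i[M,P]$, so
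\[
0=\Tr\big(Z[M,P]\big)=\Tr\big([Z,M]P\big).
\]
The projectors $P$, together with $I$, span the Hermitian matrices, and $[Z,M]$ is traceless. Therefore $[Z,\mu]=[Z,H_0]=0$. By controllability $Z$ commutes with $su(N)$, so it is scalar. Being traceless, it is zero.
\end{proof}

\section{Conclusion and discussion}

For real symmetric dipoles, a list that spans for all nonzero dipoles needs about $3N^2/2$ way-points, and the generic count $g_N$ is exactly optimal in infinitely many dimensions. Restricting the way-points to $r$ levels costs nothing to leading order when $r\ge\sqrt{2/3}\,N$. It raises the size to about $N^4/(r(r-1))$ for smaller $r\ge4$, and makes spanning impossible for $r\le3<N$.

These lower bounds delimit the method of~\cite{HRT} and, by Remark~\ref{rem:paths}, any criterion that ignores the motion between way-points. They do not apply to lists that exploit a time-independent drift. Theorem~\ref{thm:dyn} gives such a list, and we do not claim that its length is minimal. We also have not determined the exact value of $m_N(N)$ for general $N$ within the logarithmic window of Theorem~\ref{thm:full}.

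\end{document}
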